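# A Counting Proof of the Irreducible Quantum Advantage in World-Model Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbreras, Ma, Thompson and Gu found environments that one qutrit models exactly, although every finite classical model misjudges their values and fails to identify their best actions reliably. We give a shorter proof of this theorem, using neither spectral theory nor equidistribution. A classical model updates its memory without subtraction, so its parameters can be rounded safely. Over $T$ steps, only polynomially many models of a given size then need to be considered, and none of them anticipates a sequence of fair coin tosses. A qubit can hold the whole sequence in one amplitude. This proves the full separation, for all discount factors, with the explicit gap $\Delta=2/5$ and with a qubit in place of the qutrit. An independent appendix gives a short treatment of the original renewal clocks, with the original constants.

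An agent that plans inside a world model inherits the model's mistakes. If the environment depends on its distant past, some of these mistakes come from lack of memory, and one might hope that a larger memory would remove them. Lumbreras, Ma, Thompson and Gu [1] showed that this hope can fail. In their environments, every finite classical memory leaves a fixed gap in values and decisions, while a three-level quantum memory leaves none.

Their proof, the only one we know, compares periodic with irrational motion. The Frobenius normal form, the Perron–Frobenius theorem and a Jordan expansion show that a classical memory converges along residue classes of time. Weyl's theorem shows that the environment keeps oscillating on each class. The quantum model is a qutrit with three tuned parameters, adapted from Ref. [2].

*Does the separation depend on knowing how a classical memory behaves at long times?* It does not: counting the classical models is enough. We combine two ideas from automata theory. Say and Yakaryılmaz [3, Theorem 2] store an infinite sequence in a qubit amplitude and strip off its base-four digits one at a time. Dwork and Stockmeyer [4] bound probabilistic automata by discretizing probabilities on a logarithmic scale and counting. Our contribution is to apply these ideas to an environment whose best action is the next digit of a random sequence. All the classical failures in Ref. [1] then follow from one lemma.

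## I. Framework

We use the definitions of Ref. [1].

**True worlds and their models.** A *true world* has a finite set of actions and a finite set of outcomes, each outcome being an observation together with a reward. It is specified by the law $\Pr_\star(y\mid h,a)$ of the next outcome, given the action–outcome history $h$ and the action $a$. An infinite trajectory $\mathscr F$, with length-$t$ prefixes $h_t$, is *reachable* if each of its outcomes has positive conditional probability.

A *finite classical model* $\mathsf C$ consists of a distribution $z_0$ on $N$ states and nonnegative $N\times N$ matrices $D^{(a)}_y$, with $\sum_yD^{(a)}_y$ column-stochastic for each $a$. From memory $z$ and action $a$, it emits $y$ with probability $\|D_y^{(a)}z\|_1$ and moves to the normalization of $D_y^{(a)}z$. Its memory after $h$ is thus the normalization of $D_hz_0$, where $D_h$ is the product of the matrices along $h$. If $D_hz_0=0$, a fixed reference distribution is used instead.

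A *quantum model* replaces distributions by density operators, and the matrices by one quantum instrument per action. A model is *exact* if it has the true outcome law after every reachable history.

**Value functions.** Fix a discount factor $\gamma\in[0,1)$, and let $\mathsf M$ be a model or the true world $\star$. The action-value $Q_{\mathsf M}(h,a)$ is the supremum of $\mathbb E\sum_{k\ge0}\gamma^kR_{k+1}$ over history-dependent policies with first action $a$. Here $\mathsf M$ generates the rewards $R_1,R_2,\dots$, starting from its state after $h$. The value is $V_{\mathsf M}(h)=\max_aQ_{\mathsf M}(h,a)$.

**Benchmarks.** A model *recommends* an action $\hat a$ maximizing $Q_{\mathsf M}(h,\cdot)$, with ties broken arbitrarily. The *decision margin* $g_{\mathsf M}(h)$ is the difference between the two largest action-values. The errors and the decision loss are

$$
\begin{aligned}
e_Q(h)&=\max_a|Q_\star(h,a)-Q_{\mathsf M}(h,a)|,\\
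e_V(h)&=|V_\star(h)-V_{\mathsf M}(h)|,\\
\ell(h)&=V_\star(h)-Q_\star(h,\hat a).
\end{aligned}
$$

The *mean* of a quantity $e$ along $\mathscr F$ is $\liminf_{T\to\infty}\frac1T\sum_{t=1}^Te(h_t)$.

**Definition 1 (Deviancy).** A model is *$\Delta$-deviant* if $e_Q$ and $e_V$ both have mean at least $\Delta$ along some reachable trajectory.

**Definition 2 (Treachery).** A true world is *classically $\Delta$-treacherous* if it has a reachable trajectory along which every finite classical model $\mathsf C$ does one of the following.

- **(a)** It *loses decision resolution of magnitude $\Delta$*: for each $\delta>0$, there are arbitrarily large $t$ with $g_\star(h_t)\ge\Delta$ and $g_{\mathsf C}(h_t)<\delta$.
- **(b)** It recommends suboptimal actions with lower asymptotic frequency at least $1/2$, and its mean decision loss is at least $\Delta$.

## II. Results

**Quantum advantage for values and decisions.** The following statement contains Results 1–4 of Ref. [1].

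**Result 1.** *There is a family of true worlds, each of which has the following properties for every $\gamma\in[0,1)$, with $\Delta=2/5$.*

1. *Every finite classical model is $\Delta$-deviant.*
2. *The world is classically $\Delta$-treacherous.*
3. *The world has an exact model on a single qubit, and hence on a single qutrit. At every reachable history, this model has the true values and action-values and recommends an optimal action.*

*In each world, one trajectory witnesses the first two properties for all models and all $\gamma$.*

**The original worlds.** The main results of Ref. [1] assert that suitable worlds exist, and we prove them with new ones. The worlds used there are the Fox–Rubin–Dharmadhikari–Nadkarni (FRDN) renewal clocks. We also recover the statement for these clocks, by a separate argument that Result 1 does not use.

**Result 2.** *For each FRDN clock, with the rewards used for the main results of Ref. [1], there is a $\Delta>0$ independent of $\gamma$ such that every finite classical model is $\Delta$-deviant and the clock is classically $\Delta$-treacherous. The clock has an exact qutrit model.*

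## III. Discussion

The proof of Result 1 traces the advantage to subtraction. Small relative errors in nonnegative matrices accumulate only linearly in time. The qubit update subtracts amplitudes, and so it can magnify ever finer digits of its initial state. This idea replaces the eigenvalues, residue classes and phase integrals of the original proof. The true decision margin also stays above $4/5$ along our trajectory, so near-ties in the true world need no attention.

The cost is that one parameter of the world, the initial amplitude, is chosen at random and not written down. Result 2 supplies explicit worlds. As in Ref. [1], the prefixes of the witnessing trajectory have exponentially small probability. We make no claim about robustness to noise.

Cifuentes, Figueira, Bendersky and Moroni [5] recently showed that probabilistic and quantum automata predict sequences no better than deterministic ones. Their automata receive the sequence as an input, through trace-preserving updates. A world model is instead *conditioned* on the sequence, so their theorem neither gives our classical bound nor constrains our qubit.

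## IV. Methods

### A. The digit world

Choose signs $b_1,b_2,\dots$ and encode them as the base-four digits of a real number $x$. We keep the action names of Ref. [1]. Wait emits a sign, subtracts it from the leading digit of $x$, and rescales. Probe is a wager whose expected reward has the sign of $x$. Maintain declines the wager. Both Probe and Maintain reset $x$ to zero.

Consider the trajectory on which Wait emits $b_1,b_2,\dots$ in order. After $t$ steps the leading digit is $b_{t+1}$. Probe is then optimal if $b_{t+1}=1$, and Maintain is optimal otherwise. To assign the right value or choose the right action, a model must know the next sign.

### B. Why classical memory fails and a qubit succeeds

For random signs, any one predictor is asymptotically right half the time. The difficulty is that there are uncountably many classical models, and one of them might have the sequence hidden in its parameters. Rounding excludes this. Over $T$ steps, each $N$-state model behaves almost like one of polynomially many rounded models, and a union bound handles these together.

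The qubit does have the sequence in its parameters. It stores $x$ as the state proportional to $|0\rangle+x|1\rangle$, on which the digit update is linear.

## Appendix

**Roadmap.** Appendices A–C contain the whole proof of Result 1. Appendix A records basic facts about values. Appendix B defines the world and proves the classical gap (Theorem 4) from the counting lemma (Lemma 3). Appendix C gives the qubit model (Theorem 5). Appendix D proves Result 2.

**Notation.** We write $u_+=\max\{u,0\}$ and $\mathbf 1\{\cdot\}$ for an indicator. The simplex of distributions on $N$ states is $\mathcal P_N$. The actions Wait, Maintain and Probe are $W$, $M$ and $P$.

## Appendix A: World models and value functions

We use Bellman's theorem [6, Chapter 6]: $V_\star$ is the unique bounded function $U$ on histories satisfying

$$
U(h)=\max_a\sum_y{\Pr}_\star(y\mid h,a)\,\bigl[r_y+\gamma U(hay)\bigr],\tag{A1}
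$$

where $r_y$ is the reward of the outcome $y$. For this $U$, the sum equals $Q_\star(h,a)$.

From a reachable history, and under any policy, an exact model gives each continuation its true probability, because the one-step factors agree. It therefore has the true values, action-values and optimal actions.

The next lemma is a standard observation about partially observed decision processes [7].

**Lemma 1 (Continuity).** *For a finite classical model, $Q_{\mathsf C}(h,a)=q_a(z)$, where $z$ is the memory after $h$ and $q_a$ is continuous on $\mathcal P_N$.*

*Proof.* Fix a policy, viewed as a function of the continuation after $h$. The probability of each continuation is linear in $z$. So is the expected return, whose coefficients are at most $\max_y|r_y|/(1-\gamma)$ in absolute value. A supremum of such linear functions is Lipschitz. ∎

## Appendix B: The digit world and the classical gap

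### 1. The true world

Put $s=\sqrt{15}$. Given signs $b=(b_1,b_2,\dots)$, define $x_t=s\sum_{k\ge1}4^{-k}b_{t+k}$ for $t\ge0$. Since $\sum_{k\ge2}4^{-k}=1/12$,

$$
x_{t+1}=4x_t-sb_{t+1},\qquad b_{t+1}x_t\in[s/6,\,s/3]\subset[1/2,\,2].\tag{B1}
$$

The world attaches a real number $x$ to each history, starting from $x_0$, by the following rules.

| Action | Observation $o$ | Probability | Reward | New $x$ |
|---|---|---|---|---|
| Wait | $\pm1$ | $\dfrac{1+(4x-so)^2}{32(1+x^2)}$ | $-2$ | $4x-so$ |
| Probe | $\pm1$ | $\dfrac{(1+ox)^2}{2(1+x^2)}$ | $o$ | $0$ |
| Maintain | $+1$ | $1$ | $0$ | $0$ |

The probabilities in each row sum to one. After an impossible outcome, set $x=0$. The action and outcome alphabets do not depend on $b$.

Let $\mathscr F_b$ be the trajectory whose $t$-th step is Wait with observation $b_t$. It is reachable, because both Wait probabilities are always positive. By (B1), its prefix $h_t$ carries the number $x_t$.

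The expected reward of Probe is $m(x)=2x/(1+x^2)\in[-1,1]$. This function is odd and is at least $4/5$ on $[1/2,2]$. Hence

$$
b_{t+1}\,m(x_t)\ge 4/5\qquad\text{for all }t.\tag{B2}
$$

**Lemma 2 (True values).** *At a history $h$ carrying the number $x$, for every $\gamma\in[0,1)$,*

$$
Q_\star(h,M)=0,\qquad Q_\star(h,P)=m(x),\qquad Q_\star(h,W)<-1.
$$

*In particular, $V_\star(h)=m(x)_+$ and $g_\star(h)=|m(x)|$.*

*Proof.* The function $U=m(x)_+$ takes values in $[0,1]$ and vanishes at $x=0$. The sum in (A1) is therefore $0$ for Maintain, $m(x)$ for Probe, and at most $-2+\gamma$ for Wait. The largest of these is $U$, so $U=V_\star$. ∎

### 2. Classical memory cannot anticipate fair coins

We use Azuma's inequality [8]: a sum $S$ of $T$ martingale differences, each at most $1$ in absolute value, satisfies $\Pr(|S|\ge u)\le2e^{-u^2/(2T)}$ for $u>0$.

**Lemma 3 (Counting).** *Let $b_1,b_2,\dots$ be independent uniform signs. Almost surely, the following holds simultaneously for every $N$, every $N$-state classical model, and every continuous $f:\mathcal P_N\to\mathbb R$. The memories $z_t$ after the prefixes of $\mathscr F_b$ satisfy*

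$$
\frac1T\sum_{t=1}^Tb_{t+1}f(z_t)\longrightarrow0.\tag{B3}
$$

*Proof.* Let $D_{+1}$ and $D_{-1}$ be the model's matrices for the two outcomes of Wait in the table. Then $z_t$ is the normalization of

$$
D_{b_t}\cdots D_{b_1}z_0.\tag{B4}
$$

If this vector ever vanishes, then $z_t$ is eventually constant, and (B3) is the strong law of large numbers. The choice of reference distribution is thus immaterial, and we take it to be uniform. With this convention, (B4) defines $z_t$ for every triple $\theta=(D_{+1},D_{-1},z_0)$ with entries in $[0,1]$, stochastic or not.

By linearity and the Weierstrass approximation theorem, it suffices to treat monomials $f$. There are countably many pairs $(N,f)$, so we may fix one. Then $0\le f\le1$. Write $S_T(\theta)$ for the sum in (B3).

*Counting.* Call $\theta$ *$T$-rounded* if all its $2N^2+N$ entries lie in

$$
\Gamma_T=\{0\}\cup\{e^{-k/T^2}:k=0,1,\dots,T^3\}.
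$$

For fixed $\theta$, the number $f(z_t)$ depends only on $b_1,\dots,b_t$, so the terms of $S_T(\theta)$ are martingale differences. Azuma's inequality and a union bound give

$$
\Pr\bigl(|S_T(\theta)|\ge T^{2/3}\text{ for some $T$-rounded }\theta\bigr)\le2\,(T^3+2)^{2N^2+N}e^{-T^{1/3}/2}.
$$

The right side is summable in $T$. By the Borel–Cantelli lemma, almost surely, for all large $T$ every $T$-rounded triple has $|S_T|<T^{2/3}$. Fix such a sequence $b$.

*Rounding.* Now let $\theta$ be arbitrary, and take $T$ so large that every nonzero entry of $\theta$ exceeds $e^{-T}$. Round each entry down to $\Gamma_T$, obtaining a triple $\theta'$. This multiplies each entry by a factor in $[e^{-1/T^2},1]$.

For $t\le T$, each coordinate of (B4) is a sum of products of $t+1\le2T$ nonnegative entries. Each coordinate, and hence their total, is therefore multiplied by a factor in $[e^{-2/T},1]$. Thus $z_t$ moves by at most $e^{2/T}-1$ in $\ell^1$ norm, for all $t\le T$. Uniform continuity of $f$ gives $S_T(\theta)=S_T(\theta')+o(T)=o(T)$. ∎

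### 3. Value errors and decision loss

**Theorem 4 (Classical gap).** *Let $b$ satisfy the conclusion of Lemma 3. For every $\gamma\in[0,1)$ and every finite classical model, $e_Q$ and $e_V$ have mean at least $2/5$ along $\mathscr F_b$. Moreover, one of the alternatives in Definition 2 holds along $\mathscr F_b$ with $\Delta=2/5$.*

*Proof.* Taking $f=1$ in (B3) shows that $b_{t+1}=1$ with frequency $1/2$. Let $q_a$ be the continuous functions of Lemma 1.

*Values.* Put $v=\max_aq_a$. By Lemma 2 and (B2), $V_\star(h_t)$ is at least $4/5$ when $b_{t+1}=1$, and is zero otherwise. Hence

$$
e_Q(h_t)\ge e_V(h_t)\ge b_{t+1}\bigl(V_\star(h_t)-v(z_t)\bigr)\ge\tfrac45\,\mathbf 1\{b_{t+1}=1\}-b_{t+1}v(z_t).
$$

By (B3), the average of the right side tends to $2/5$.

*Decisions.* By Lemma 2 and (B2), $g_\star(h_t)\ge4/5$ for all $t$. So alternative (a) holds if $\liminf_t g_{\mathsf C}(h_t)=0$.

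Otherwise there is a $\delta>0$ with $g_{\mathsf C}(h_t)\ge\delta$ for all large $t$. Define the continuous functions

$$
u=q_P-\max\{q_M,q_W\},\qquad f=\frac{u}{\max\{|u|,\delta\}}.
$$

For large $t$ we have $|u(z_t)|\ge g_{\mathsf C}(h_t)\ge\delta$. Thus $f(z_t)=1$ if the model recommends Probe, and $f(z_t)=-1$ if it does not.

The unique optimal action is Probe when $b_{t+1}=1$ and Maintain when $b_{t+1}=-1$. Whenever $f(z_t)\ne b_{t+1}$, the recommendation is therefore suboptimal and loses at least $g_\star(h_t)\ge4/5$. The indicator of this event is $\frac12\bigl(1-b_{t+1}f(z_t)\bigr)$, whose average tends to $1/2$ by (B3). This is alternative (b). ∎

**Remark.** Another version of Ref. [1] considers agents whose action probabilities depend continuously on the model's action-values. For such an agent, let $p(z)$ be the probability of choosing Probe, and take $f=2p-1$. Its error probability at $h_t$ is at least $\frac12(1-b_{t+1}f(z_t))$. By (B3), its mean error probability is at least $1/2$ and its mean expected loss is at least $2/5$.

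## Appendix C: Exact qubit realization

The Wait instrument below is a symmetric form of the digit-removal operations in Ref. [3].

**Theorem 5.** *For every $b$, the digit world has an exact model on a qubit, and also on a qutrit.*

*Proof.* Let $|\psi_x\rangle=(|0\rangle+x|1\rangle)/\sqrt{1+x^2}$, and start in $|\psi_{x_0}\rangle$. Maintain resets the memory to $|0\rangle$. For the observations $o=\pm1$, Wait and Probe have the respective Kraus operators

$$
K_o=\frac1{\sqrt{32}}\begin{pmatrix}1&0\\-so&4\end{pmatrix},\qquad
L_o=\frac1{\sqrt2}\begin{pmatrix}1&o\\0&0\end{pmatrix}.
$$

Since $1+s^2=16$, we have $\sum_oK_o^\dagger K_o=\sum_oL_o^\dagger L_o=\mathbb I$, so these are instruments. Moreover,

$$
K_o\binom1x=\frac1{\sqrt{32}}\binom1{4x-so},\qquad L_o\binom1x=\frac{1+ox}{\sqrt2}\binom10.
$$

Applied to $|\psi_x\rangle$, they thus give exactly the probabilities and updates in the table. By induction on the history, the model is exact.

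For a qutrit, extend all Kraus operators by zero on a third level $|2\rangle$, and add the Kraus operator $|2\rangle\langle2|$ to one outcome of each action. The third level is never occupied. ∎

By Lemma 3, Theorem 4 applies to almost every $b$. Together with Theorem 5 and Appendix A, this proves Result 1.

## Appendix D: The FRDN clocks

Here we follow the strategy of Ref. [1], comparing periodic with irrational motion, but replace its two longest steps. A convexity argument takes the place of Perron–Frobenius theory, and a shift operator takes the place of the tuned qutrit.

### 1. The true world and its values

Fix $\lambda\in(0,1/2]$ and $\alpha$ with $\alpha/\pi$ irrational. Let $p_j=\lambda^j\sin^2(j\alpha/2)$ for $j\ge1$, and $p_0=1-\sum_{j\ge1}p_j\ge0$. Put

$$
\Phi(n)=\sum_{j\ge n}p_j,\qquad S(n)=\frac{\Phi(n+1)}{\Phi(n)},\qquad d_n=S(n)-\lambda.
$$

The clock starts at age zero. At age $n$, Wait and Probe return Tick with probability $S(n)$ and Break otherwise. Maintain always returns Break. A Wait–Tick step increases the age by one, and every other step resets it.

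Wait pays $-1$ and Maintain pays $0$. Probe pays $1-\lambda$ on Tick and $-\lambda$ on Break, so its expected reward is $d_n\in[-\lambda,1-\lambda]$. Ref. [1] subtracts a constant $\eta$ from all rewards. We omit it, since it shifts all true and modelled values equally.

Set $c=\gamma(d_0)_+/(1-\gamma)$ and $U_n=c+(d_n)_+$, so that $\gamma U_0=c$. At age $n$, the sum in (A1) is $c$ for Maintain and $c+d_n$ for Probe. For Wait it is at most $-1+\gamma(c+1-\lambda)<c-\lambda$. The largest of the three is $U_n$. So, at age $n$,

$$
Q_\star(M)=c,\quad Q_\star(P)=c+d_n,\quad V_\star=c+(d_n)_+,\quad g_\star=|d_n|,\tag{D1}
$$

and Wait is strictly the worst action.

For $t\ge1$, summing geometric series gives $\Phi(t)=\lambda^tG(t\alpha)$, where

$$
G(x)=\frac1{2(1-\lambda)}-\operatorname{Re}\frac{e^{ix}}{2(1-\lambda e^{i\alpha})}>0.
$$

Thus $d_t=\varphi(t\alpha)$, with $\varphi(x)=\lambda\,[G(x+\alpha)-G(x)]/G(x)$. The bracket is a nonzero sinusoid. So $\varphi$ is continuous, positive on an open half-circle, and negative on the opposite one.

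### 2. Convergence of classical memories

The conclusion of the next lemma is also proved in Ref. [1]. The convexity step below is the invariant-polygon idea of Dmitriev and Dynkin [9].

**Lemma 6.** *Let $D$ be a nonnegative $N\times N$ matrix and $z$ a nonnegative vector, with $D^tz\ne0$ for all $t$. Then $D^tz/\|D^tz\|_1$ converges along each residue class of $t$ modulo $N!$.*

*Proof.* Split $z$ into its components in the generalized eigenspaces of $D$. The component for eigenvalue zero is eventually annihilated, so some other component is nonzero. For a nonzero component $\zeta$ with eigenvalue $\mu\ne0$, let $k$ be maximal with $(D-\mu)^k\zeta\ne0$. The binomial theorem gives $D^t\zeta=t^k\mu^t(v+o(1))$, where $v=(D-\mu)^k\zeta/(k!\mu^k)$ is an eigenvector.

Keeping the fastest-growing terms, we obtain $\rho>0$, $k\ge0$ and a finite nonempty subset $\Omega$ of the unit circle with

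$$
w_t:=\frac{D^tz}{t^k\rho^t}=\sum_{\omega\in\Omega}\omega^tv_\omega+o(1),\qquad Dv_\omega=\rho\omega v_\omega,\quad v_\omega\ne0.
$$

Put $v_1=0$ if $1\notin\Omega$. For $\omega\in\Omega\cup\{1\}$, the vector $v_\omega$ is the limit of the averages of $\omega^{-t}w_t$. As $w_t\ge0$, this gives $|v_\omega|\le v_1$ entrywise. So $1\in\Omega$, and every $v_\omega$ vanishes outside the support $J$ of $v_1$.

Fix $\omega\in\Omega$ and let $\xi_i=v_\omega(i)/v_1(i)$ for $i\in J$. The eigenvector equations say that

$$
\omega\,\xi_j=\sum_{i\in J}\frac{D_{ji}v_1(i)}{\rho\,v_1(j)}\,\xi_i\qquad(j\in J),
$$

with nonnegative weights summing to one. If $|\xi_j|$ is maximal, then $\omega\xi_j$ is an extreme point of a disc containing all the $\xi_i$, so it equals one of them. Multiplication by $\omega$ thus permutes a nonempty set of at most $N$ nonzero numbers, and $\omega^{N!}=1$.

Along the class $t\equiv r$, therefore, $w_t\to\sum_\omega\omega^rv_\omega$. The limit is nonzero, because eigenvectors with distinct eigenvalues are independent. Normalizing proves the lemma. ∎

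### 3. The classical gap

Write $\langle F\rangle$ for the average of a $2\pi$-periodic function over a period. Put $\kappa(F)=\min_{u\in\mathbb R}\langle|F-u|\rangle$, which is positive for continuous nonconstant $F$. Weyl's theorem [10, Chapter 1] states that, for Riemann-integrable $F$, the averages of $F(t\alpha)$ along any arithmetic progression tend to $\langle F\rangle$.

**Theorem 7.** *Along the all-Wait–Tick trajectory, for every $\gamma\in[0,1)$ and every finite classical model, $e_Q$ has mean at least $\kappa(\varphi)$ and $e_V$ has mean at least $\kappa(\varphi_+)$. Moreover, either alternative (a) of Definition 2 holds with $\Delta=\frac12\max|\varphi|$, or alternative (b) holds with $\Delta=\min\{\langle\varphi_+\rangle,\langle(-\varphi)_+\rangle\}$.*

These are the constants $\kappa_{\rm FRDN}$, $\kappa_{\rm val}$, $\Delta_{\rm res}$ and $\Delta_{\rm dec}$ of Ref. [1].

*Proof.* The trajectory is reachable because $S(n)>0$. Either the model's memory is eventually its reference distribution, or Lemma 6 applies to its Wait–Tick matrix. By Lemma 1, its action-values converge on each residue class modulo $N!$. It suffices to bound the means on each class.

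On a class, the model's Probe action-value and its value tend to constants. The two error bounds then follow from (D1) and Weyl's theorem.

Suppose that on some class the two largest limiting action-values are equal. Then $g_{\mathsf C}\to0$ there, while $g_\star=|\varphi(t\alpha)|$ exceeds $\frac12\max|\varphi|$ infinitely often on that class. This is (a).

Otherwise the recommendation is eventually constant on each class. Maintain loses $\varphi(t\alpha)_+$, Probe loses $(-\varphi(t\alpha))_+$, and Wait loses more than either. Each loss is positive on at least a half-circle of phases, so Weyl's theorem gives (b). ∎

### 4. Exact qutrit realization

A qutrit realization of the FRDN process was first found in Ref. [2]. We use instead the square-root encoding of renewal processes due to Elliott and Gu [11]. Elliott [12] observed that this encoding is finite-dimensional when the amplitudes are finite sums of exponentials.

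**Theorem 8.** *Every FRDN clock has an exact qutrit model.*

*Proof.* In $\ell^2(\mathbb N_0)$, let $\delta_0=(1,0,0,\dots)$ and $e_\pm(j)=(\sqrt\lambda\,e^{\pm i\alpha/2})^j$. These are eigenvectors of the left shift with distinct eigenvalues. The shift therefore restricts to a contraction $K$ on their three-dimensional span, which we take as the memory.

The vector $\psi=\sqrt{p_0}\,\delta_0+(e_+-e_-)/(2i)$ satisfies $|\psi(j)|^2=p_j$. Hence it is a unit vector, and $\|K^n\psi\|^2=\Phi(n)$.

Start in $\psi$. For Wait and Probe, use the Kraus operator $K$ for Tick and $(\mathbb I-K^\dagger K)^{1/2}$ for Break. After every step other than Wait–Tick, including Maintain, prepare $\psi$ again. At age $n$ the memory is proportional to $K^n\psi$, so Tick has probability $\Phi(n+1)/\Phi(n)=S(n)$. ∎

Theorems 7 and 8 prove Result 2, with $\Delta$ the least of the four constants.
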